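# Cores and Strands: Characterizing Infinite Quiver Mutation Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutation classes of types $A$, $D$, $\tilde A$ and $\tilde D$ have short descriptions that hold at every size: each quiver is one of finitely many motifs with pieces of type $A$ attached. We extend this kind of description to the infinite mutation classes of acyclic quivers. We show that every connected quiver of bounded degree in such a class consists of a *core* and some *strands* of type $A$. Lengthening a long strand subdivides an arrow of the acyclic quiver. The core is bi-Lipschitz equivalent to its own acyclic form, with a constant that depends only on the degree. As a result, for each degree bound, one finite list of subtypes characterizes the quivers of type $E_n$ for all $n\ge 10$ at once. It also follows that quivers of bounded degree that are mutation equivalent to trees have bounded treewidth.

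## 1 Introduction

A classification rule is most useful when it applies to examples much larger than those from which it was found. For quiver mutation, introduced by Fomin and Zelevinsky (2002), the model for such a rule is Vatne's (2010) description of type $D_n$. It lists four subtypes, and the list does not depend on $n$.

He et al. (2025) trained a graph neural network on quivers of types $A$, $D$, $E$, $\tilde A$, $\tilde D$ and $\tilde E$. From the network they recovered Vatne's subtypes and found a similar list for $\tilde D$. They also observed that it remains fairly accurate on quivers twice as large as those in its training set. Among the infinite families in their data, only $E_n$ has no description by subtypes. For $n\ge10$ its mutation class is infinite, so one cannot simply list the members and check closure under mutation.

This raises two questions. Does size generalization reflect a mathematical property of infinite mutation classes? And how much of the shape of an acyclic quiver can still be seen after an arbitrary sequence of mutations?

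We answer the first question for all infinite classes of acyclic type, and the second for their members of bounded degree. We place no restriction on the number of mutations or on the quivers visited along the way. Our contributions are:

1. We prove size generalization with a universal threshold. Once a type $A$ strand has length $400$, lengthening it subdivides a fixed arrow of the acyclic form (Theorem 4.1).
2. We prove that, after strands are shortened, a quiver of bounded degree is bi-Lipschitz equivalent to its acyclic form (Theorem 5.1).
3. We deduce a finite characterization by subtypes, at each degree bound, for $E_n$ and for the subdivisions of any other wild graph (Theorem 6.1).

## 2 Background and Related Work

### 2.1 Finite and Infinite Mutation Classes

Descriptions by subtypes are due to Buan and Vatne (2008) for $A$, Vatne (2010) for $D$, Bastian (2011) for $\tilde A$, and Henrich (2011) and He et al. (2025) for $\tilde D$. Felikson et al. (2012) classified the mutation-finite quivers, and Lawson (2015) studied the minimal mutation-infinite ones.

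The known results on infinite classes of acyclic type are of a different kind. Speyer and Thomas (2013) characterize the sets of $c$-vectors of a given acyclic quiver. Seven (2015) and Fomin and Neville (2024) give necessary conditions and invariants. Felikson and Tumarkin (2018) treat acyclic quivers with at least two arrows between every pair of vertices, and Armstrong-Williams et al. (2026) decide mutation-acyclicity on four vertices. We know of no earlier description by subtypes for a mutation-infinite family, and no earlier comparison of the graph metrics of quivers in such a class.

### 2.2 Wild Quivers and Root Systems

Our proofs borrow three ideas. Strands and their two lengths adapt Bastian's parameters for $\tilde A$. Producing a nonzero homomorphism by factoring through a suitable regular module is a technique from the theory of wild hereditary algebras (Baer, 1986; Kerner and Lukas, 1996). Moving imaginary roots into the fundamental chamber to study their supports is standard in Kac–Moody theory (Kac, 1990). Appendix A states the published results that we use.

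## 3 Preliminaries

### 3.1 Quivers and Quiver Mutation

A *quiver* is a finite directed multigraph without loops or 2-cycles. To *mutate* at $j$, add an arrow $i\to k$ for every path $i\to j\to k$, reverse the arrows at $j$, and cancel 2-cycles.

Subquivers are full unless we say otherwise. The *degree* of a vertex counts arrows with multiplicity, and distances are measured in the underlying graph. Two vertex sets are *separated* if they are disjoint and no arrow joins them.

A quiver is *mutation-acyclic* if it is mutation equivalent to an acyclic quiver, which we call an *acyclic form*. We call a quiver *wild* if it is connected, mutation-acyclic and mutation-infinite.

**Theorem 3.1.** The following are known.

- (a) Subquivers of mutation-acyclic quivers are mutation-acyclic (Buan et al., 2008).
- (b) All acyclic forms of a quiver have the same underlying multigraph (Caldero and Keller, 2006).
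- (c) A connected acyclic quiver with at least three vertices is mutation-finite exactly when it is Dynkin or affine (Buan and Reiten, 2006).
- (d) Every mutation-infinite quiver has a connected mutation-infinite subquiver with at most ten vertices (Felikson et al., 2012).

### 3.2 Strands and Subtypes

Following Vatne, a vertex of a type $A$ quiver is *connecting* if it has degree at most one, or has degree two and lies in an oriented triangle.

**Definition 3.2.** A *strand* from $u$ to $w$ consists of a path from $u$ to $w$ with any orientation, called its *spine*, and optional *spikes* on the arrows of the spine. A spike on $a\to b$ is a type $A$ quiver with a connecting vertex $c$, joined to the spine by $b\to c\to a$.

The *weight* of a spine arrow is one plus the number of vertices in its spike. The *length* of the strand is $(p,q)$, where $p$ is the total weight of the arrows pointing towards $w$, and $q$ is the total weight of those pointing towards $u$. We call $p$ and $q$ the lengths of its two *sides*.

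The vertices other than $u,w$ are *interior*. A *strand in $Q$* is a subquiver of this form whose interior vertices have no other neighbors in $Q$.

**Lemma 3.3.** Mutation at an interior vertex turns a strand into a strand with the same ends and length, and changes nothing else. Any two strands of the same length are related by such mutations.

*Proof.* Type $A$ quivers are the quivers of triangulated polygons, and mutations are flips (Caldero et al., 2006). Connecting vertices correspond to *ears*, the diagonals that cut off one vertex of the polygon.

Fix two ears $u,w$ of a $(p+q+4)$-gon, with $p$ boundary edges between them on one side and $q$ on the other. The triangulations containing $u$ and $w$ give exactly the strands of length $(p,q)$. Indeed, the spine consists of $u$, $w$ and the diagonals separating them. Two consecutive spine diagonals bound a triangle whose third side cuts off as many boundary edges as the weight of their arrow. These triangulations are connected by flips away from $u$ and $w$. ∎

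The *standard path* of length $(p,q)$ consists of $p$ forward arrows followed by $q$ backward arrows. Throughout, $L=400$.

**Definition 3.4.** A *subtype* is a quiver $K$, called its *core*, together with some marked strands in $K$. Each marked strand is a standard path with $p,q\le L$ and $p+q\ge2$. Two marked strands meet in at most one vertex, which is an end of both. A side of length $L$ is *open*.

A *member* of the subtype is obtained by replacing each marked path by any strand whose length $(p',q')$ satisfies
$$\min(p',L)=p,\qquad \min(q',L)=q .$$
For a member $Q$ and an open side $s$, we write $L+r_s(Q)$ for the length of that side in $Q$.

Vatne's pendant pieces are strands with one free end. A stretch of one of his central cycles, with its spikes, is a strand of length $(p,0)$.

## 4 Methods

We use one theorem for the parts of a quiver that are locally of type $A$, and another for the parts that are locally wild.

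### 4.1 Size Generalization

To *subdivide* an arrow $r$ times is to replace it by a directed path with $r$ new vertices.

**Theorem 4.1.** Consider a subtype whose core $K$ is connected and mutation-infinite, and suppose that one member is mutation-acyclic. Then there are an acyclic form $\Gamma_0$ of $K$, and an arrow $a_s$ of $\Gamma_0$ for each open side $s$, with the following property:

> Every member $Q$ is mutation equivalent to the quiver obtained from $\Gamma_0$ by subdividing each $a_s$ exactly $r_s(Q)$ times.

If several $a_s$ coincide, their numbers of subdivisions are added. Each $a_s$ lies on a path of at least eight vertices whose interior vertices have degree two in $\Gamma_0$.

The threshold $L$ does not depend on the size, degrees or arrow multiplicities of $K$. The proof is in Appendix B. A long directed path gives an object of the cluster category with no maps to a long run of its own shifts. We show that such an object must lie on a long path of the acyclic form.

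### 4.2 Large-Scale Rigidity

**Theorem 4.2.** Let $Q$ be wild with acyclic form $\Gamma$. Suppose that every vertex of $Q$ lies in a wild subquiver with at most $N$ vertices. Let $D$ be the largest size of a ball of radius $12N$ in $Q$. Then there is a bijection $\pi$ from the vertices of $Q$ to those of $\Gamma$ such that
$$\frac{d_Q(u,v)}{12N}\le d_\Gamma(\pi u,\pi v)\le 2D\,d_Q(u,v)\qquad\text{for all }u,v .$$

The proof is in Appendix C. Each small wild subquiver supplies imaginary roots. We move the sum of all these roots into the fundamental chamber, and show that distant vertices of $Q$ then have $c$-vectors with separated supports.

## 5 Extracting Quiver Characterizations

Our main theorem says that these two regimes account for every wild quiver of bounded degree. It is proved in Appendix D.

**Theorem 5.1.** For every $\Delta$ there is a constant $C$ with the following property. Let $Q$ be a wild quiver in which every vertex has at most $\Delta$ neighbors. Let $\Gamma$ be an acyclic form of $Q$, and let $b$ be the number of vertices of $\Gamma$ of degree at least three. Then $Q$ is a member of a subtype with a wild core $K$ such that, with $\Gamma_0$ as in Theorem 4.1:

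1. The underlying multigraph of $\Gamma$ is a subdivision of that of $\Gamma_0$.
2. There is a bijection $\pi:K\to\Gamma_0$ with $C^{-1}d_K(u,v)\le d_{\Gamma_0}(\pi u,\pi v)\le C\,d_K(u,v)$ for all $u,v$.
3. The core $K$ has at most $Cb$ vertices. Its maximum degree and maximum number of neighbors are at most those of $Q$.

Large-scale graph properties therefore pass between a quiver and its acyclic form. Treewidth is one example.

**Corollary 5.2.** There is a constant $C'$, depending only on $\Delta$, such that every vertex of $\Gamma$ has at most $C'$ neighbors and
$$\operatorname{tw}(\Gamma)/C'\le\operatorname{tw}(Q)\le C'\operatorname{tw}(\Gamma).$$
In particular, if $Q$ is mutation equivalent to a tree, then $\operatorname{tw}(Q)\le C'$.

*Proof.* The neighbors of $\pi(v)$ lie in the image of a ball of radius $C$ in $K$, which gives the first claim.

A strand together with an edge joining its ends has treewidth at most two. So replacing strands by edges does not change $\max(\operatorname{tw},2)$, and neither does subdivision. It remains to compare $K$ with $\Gamma_0$. Take a tree decomposition of either one, replace every bag by its $C$-neighborhood, and apply $\pi^{\pm1}$. The result is a tree decomposition of the other, with bags larger by a bounded factor. ∎

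## 6 Characterizing $E_n$ Quivers

**Theorem 6.1.** Fix $\Delta$, and consider quivers of maximum degree at most $\Delta$.

1. For every $b$ there is a finite list of subtypes such that a quiver is wild, with at most $b$ vertices of degree at least three in its acyclic form, exactly when it is a member of one of them. Theorem 4.1 then gives its mutation class from the lengths of its strands.
2. There is a finite list of subtypes such that, for every $n\ge10$, a quiver on $n$ vertices has type $E_n$ exactly when it is a member of one of them.

*Proof.* In each case, list the subtypes that Theorem 5.1 assigns to the quivers in question. Their cores have bounded size and degree, so the list is finite. Subdivision preserves the number of vertices of degree at least three. It also preserves wildness, since it can be undone by mutating at the new vertices and deleting them. So Theorem 4.1 proves (1).

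For (2), the graph $E_n$ is a subdivision of $\Gamma_0$, and $\Gamma_0$ is mutation-infinite. Hence $\Gamma_0$ has underlying graph $E_k$ for some $k\ge10$. By the last sentence of Theorem 4.1, every $a_s$ lies on the long arm. So every member of the subtype has type $E$. ∎

**Remark 6.2.** Bounding arrow multiplicities in place of degrees is not enough. Orient $D_{n-1}$ bipartitely, with path $y_1,\dots,y_{n-3}$ and with two further sources $a,a'$ joined to $y_1$. Adding an arrow $f\to a$ gives a tree of type $E_n$.

In each round, mutate at all the sources of the $D_{n-1}$ subquiver. By induction, after $s\le n-3$ rounds the neighbors of $f$ are $y_1,\dots,y_s$ and one of $a,a'$. Consecutive neighbors form oriented triangles with $f$, and all arrows are single. Mutating at $f$ now gives a simply laced quiver containing a complete bipartite graph with about $s/4$ vertices on each side. So simply laced quivers of type $E_n$ have unbounded degree and treewidth.

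**Remark 6.3.** The conditions on strands cannot be replaced by local ones. Take a long oriented cycle, attach a leaf at a vertex $v$, and attach far from $v$ a spike that is a long directed path. Reverse one arrow far from $v$ and from both ends of the spike. Do this once in the spike, to get $Q_1$, and once in the cycle, to get $Q_2$.

By Lemma 3.3, $Q_1$ is equivalent to a triangle $v\to a\to b\to v$ with a leaf at $v$ and a path as a spike on $a\to b$. Mutation at $a$ turns this into the tree $E_n$. The quiver $Q_2$ is equivalent to a non-oriented cycle with a leaf, so it does not have type $E_n$. For any fixed $r$ and sufficiently long paths, $Q_1$ and $Q_2$ have the same multiset of radius-$r$ neighborhoods. Thus no message-passing network of fixed depth with constant input features recognizes type $E_n$ at all sizes. This is the obstruction from long cycles that He et al. suspected.

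## 7 Conclusion

Descriptions by motifs and type $A$ pieces extend, at each degree bound, to $E_n$ and to every other family of subdivided wild graphs. Outside the type $A$ pieces, a quiver of bounded degree keeps the large-scale shape of its acyclic form. Our constants are not optimized, and we prove that the lists of subtypes are finite without tabulating them. Finding the lists for small $\Delta$ is a natural task for the explainability methods of He et al.

## Appendix A. Additional Background

Let $\Gamma$ be an acyclic quiver and $H=\mathbb C\Gamma$. Write $\langle\,,\rangle$ for the Euler form and $(x,y)=\langle x,y\rangle+\langle y,x\rangle$ for its symmetrization. Inside these forms, a module stands for its dimension vector.

### A.1 Cluster categories

**(C1)** (Buan et al., 2006; 2008.) The cluster category $\mathcal C_\Gamma$ is 2-Calabi–Yau, and its shift is $\tau$. Two objects are *compatible* if $\operatorname{Ext}^1$ between them vanishes. Every basic rigid object extends to a cluster-tilting object.

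The quivers of the cluster-tilting objects form the mutation class of $\Gamma$. Mutation at $v$ replaces the summand $T_v$ by an object $T_v^*$. The two exchange triangles come from the minimal left and right $\operatorname{add}(T/T_v)$-approximations of $T_v$. Their middle terms are given by the arrows at $v$, one direction for each triangle.

**(C2)** (Same references.) The functor $\operatorname{Hom}_{\mathcal C}(H,-)$ induces an equivalence $\mathcal C_\Gamma/\operatorname{add}\tau H\simeq\operatorname{mod}H$. On indecomposable non-projective modules, $\tau$ is the Auslander–Reiten translate. It sends $\tau P_i$ to the injective module $I_i$.

If $\Gamma$ is connected and not Dynkin, the objects $\tau^{-j}P_i$ with $j\in\mathbb Z$ form the *transjective component*. A *section* chooses one object from each of its $\tau$-orbits, so that the choices for adjacent vertices are joined by an arrow. A section is a cluster-tilting object whose quiver is an acyclic reorientation of $\Gamma$.

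**(C3)** (Iyama and Yoshino, 2008.) For a rigid object $E$, the objects compatible with $E$, modulo $\operatorname{add}E$, form a triangulated category with the same $\operatorname{Ext}^1$ groups, called the *reduction* at $E$. The shift of $Y$ there is the cone of its left $\operatorname{add}E$-approximation. If $\tau Y$ is also compatible with $E$, then $\operatorname{Hom}(Y,E)=0$, so this shift is $\tau Y$.

If $E$ is a summand of a section, the reduction is the cluster category of the quiver with the corresponding vertices deleted (Keller and Reiten, 2008).

**(C4)** (Caldero and Keller, 2006; Cao and Li, 2020.) Two cluster-tilting objects are connected by mutations that avoid their common summands.

**(C5)** (Caldero et al., 2006; Schiffler, 2008.) In type $A_m$, the indecomposable objects are the diagonals of an $(m+3)$-gon. In type $D_m$, they are the tagged arcs of a once-punctured $m$-gon. The shift rotates by one step and changes the tags at the puncture. Two arcs are compatible exactly when they do not cross. Two radii cross exactly when they have different tags and different boundary endpoints.

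### A.2 Root systems

Let $e_i$ be the simple roots, and $W$ the Weyl group, of the Kac–Moody root system with form $(\,,)$.

**(R1)** (Kac, 1990.) Roots have connected support, and root strings in the direction of a real root are unbroken. Roots of non-positive norm are imaginary, and $W$ permutes the positive imaginary roots.

It follows that any sum $z$ of positive imaginary roots has a $W$-translate with $(z,e_i)\le0$ for all $i$, namely one of least height. In particular, $(\delta,\delta')\le0$ for positive imaginary roots $\delta,\delta'$. Applying this to $s_\gamma\delta$ and $\delta'$ gives
$$(\delta,\delta')\le(\gamma,\delta)(\gamma,\delta')\qquad\text{for every real root }\gamma. \tag{1}$$

**(R2)** (Speyer and Thomas, 2013; Seven, 2015.) Let $Q$ be obtained from $\Gamma$ by mutations. Its $c$-vectors $\alpha_v$ are real roots and form a basis of the root lattice. For $u\ne v$, the number of arrows between $u$ and $v$ is $|(\alpha_u,\alpha_v)|$. Mutation at $k$ negates $\alpha_k$ and adds multiples of $\alpha_k$ to the other $c$-vectors.

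For a subquiver $F$, write $\Lambda_F$ for the lattice spanned by the $\alpha_v$ with $v\in F$. Mutations inside $F$ preserve $\Lambda_F$, and separated subquivers have orthogonal lattices.

## Appendix B. Proof of Theorem 4.1

In B.1 and B.2, $\Gamma$ is a wild acyclic quiver with at least ten vertices.

### B.1 Small affine subquivers

A *fork* is a vertex of degree three that is adjacent to two leaves. A *hub* is any other vertex of degree at least three.

A connected quiver without hubs has underlying graph $A$, $D$, $\tilde A$ or $\tilde D$, so $\Gamma$ has a hub. Each component left after deleting the hubs is adjacent to a hub. It is therefore a path, possibly ending in a fork with its two leaves.

Every hub lies in a connected subquiver on nine vertices whose graph is neither $A_9$ nor $D_9$. If the hub meets a multiple arrow or has four neighbors, start from those arrows. Otherwise, start from its three arrows and one further arrow at each of two neighbors. Then add vertices until there are nine. This subquiver is not Dynkin, so it contains an affine quiver $F$, not necessarily full.

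**Lemma B.1.** Let $F$ be an acyclic affine quiver with at most nine vertices. Let $R$ be a simple regular $F$-module whose dimension vector is the null root $\delta$. Then $R$ embeds in $\tau_F^{30}J$ for every indecomposable preinjective module $J$. Dually, $R$ is a quotient of $\tau_F^{-30}P$ for every indecomposable preprojective module $P$.

*Proof.* Let $h$ be the least common multiple of the ranks of the tubes of $F$. Then $h\le30$. On an indecomposable preinjective module, $\tau_F^h$ adds a positive integer multiple of $\delta$ to the dimension vector (Dlab and Ringel, 1976).

Since $\langle\delta,\tau_F^{30}J\rangle_F>0$, there is a nonzero map $R\to\tau_F^{30}J$. Suppose it is not injective. Its image is then a proper quotient of a simple regular module, so it is preinjective and has dimension vector less than $\delta$. An indecomposable summand of the image is therefore $\tau_F^jI$ with $I$ injective and $j<h$. But $\operatorname{Hom}(\tau_F^jI,\tau_F^{30}J)=\operatorname{Hom}(I,\tau_F^{30-j}J)=0$, because quotients of injective modules are injective. This is a contradiction. ∎

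### B.2 Objects with no maps to their shifts

**Lemma B.2.** Let $0\ne X\in\mathcal C_\Gamma$ satisfy $\operatorname{Hom}(X,\tau^eX)=0$ for $3\le e\le200$. Then there is a section $G=\bigoplus G_i$ such that $\tau^aX$ is compatible with $G_i$ whenever $0\le a\le9$ and $i$ is within distance nine of a hub.

*Proof.* Write $(i,j)$ for the object $\tau^{-j}P_i$, and put
$$M_j=\operatorname{Hom}_{\mathcal C}(H,\tau^jX),\qquad x(i,j)=\dim\operatorname{Hom}_{\mathcal C}(\tau^{-j}P_i,X)=\dim(M_j)_i .$$
If $x(i,j)=x(i,j+1)=0$, then $x$ vanishes on the middle term of the Auslander–Reiten triangle between these two objects. Hence
$$x(i,\cdot)=0\text{ on }[j_1,j_2]\ \Longrightarrow\ x(i',\cdot)=0\text{ on }[j_1+d,\,j_2-d],\quad d=d_\Gamma(i,i'). \tag{2}$$
By (C2), $M_{j+1}$ is the direct sum of $\tau M_j$ and an injective module. Dually, $M_{j-1}$ is the direct sum of $\tau^{-1}M_j$ and a projective module. Two consecutive $M_j$ cannot both vanish, since $X\neq0$.

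Fix a hub, and choose $F$ as in B.1, with null root $\delta$. Choose a vertex $l\notin F$ adjacent to some $f\in F$. Then $l$ is within distance nine of the hub. In $\Gamma$ we have $(\delta,e_i)\le0$ for all $i$, and $(\delta,e_l)\le-1$.

*Step 1: a long run of zeros.* Put $\varphi(j)=\langle\delta,M_j\rangle$. We have $\langle\delta,\tau M\rangle=-\langle M,\delta\rangle$ if $M$ has no projective summand. Also $\langle P,\delta\rangle\ge0$ for projective $P$, and $\langle\delta,I\rangle\ge0$ for injective $I$. Therefore
$$\varphi(j+1)\ \ge\ -\langle M_j,\delta\rangle\ =\ \varphi(j)-(\delta,M_j)\ \ge\ \varphi(j)+x(l,j). \tag{3}$$
So $\varphi$ is nondecreasing. It takes both positive and negative values. Otherwise $x(l,\cdot)$ would vanish on a half-line, and by (2) so would $M_j$. Let $j_-$ be the last index with $\varphi<0$, and let $j_+$ be the first with $\varphi>0$.

There are infinitely many simple regular $F$-modules of dimension vector $\delta$, lying in distinct tubes. Since $\varphi(j_+)>0$, each has a nonzero map to $M_{j_+}$. So the largest submodule of $M_{j_+}$ that is an $F$-module has an indecomposable $F$-preinjective summand $J$.

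For an $F$-module $M$, the module $\tau_FM$ embeds in $\tau M$ (Assem et al., 2006, VIII.5.2). The functor $\tau=D\operatorname{Ext}^1_H(-,H)$ preserves monomorphisms. Fix $R$ as in Lemma B.1. We obtain
$$R\hookrightarrow\tau_F^{30}J\hookrightarrow\tau^{30}M_{j_+}\hookrightarrow M_{j_++30}. \tag{4}$$
By (3), $\langle M_{j_--1},\delta\rangle\ge-\varphi(j_-)>0$. The dual argument gives a surjection $M_{j_--31}\to R$. Its composite with (4) is nonzero, so by (C2),
$$\operatorname{Hom}_{\mathcal C}(X,\tau^{j_+-j_-+61}X)\ne0 .$$
The hypothesis forces $j_+-j_-\ge140$. Since $\varphi$ vanishes strictly between $j_-$ and $j_+$, (3) gives
$$x(l,j)=0\qquad\text{for }j_+-139\le j\le j_+-2. \tag{5}$$

*Step 2: no zeros afterwards.* Let $\Omega$ be the set of transjective objects $p$ such that $x>0$ at $p$ and at every successor of $p$ in the transjective component. We claim that $(f,j_++31)\in\Omega$.

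The module $R$ has self-extensions, so it is regular over $H$. For a preprojective module $p$, put $y(p)=\dim\operatorname{Hom}_H(p,R)=\langle p,\delta\rangle$. Then
$$y(\tau^{-1}p)-y(p)=-(\delta,p)\ge0 .$$
In particular, $y(\tau^{-1}P_f)\ge y(P_f)>0$. Suppose that $p$ is not projective, that $y(p)>0$, and that $p\to q$ is an arrow. Then $q$ is not projective, and
$$2y(q)\ge y(q)+y(\tau q)\ge y(p)>0 .$$
So $y>0$ on all successors of $\tau^{-1}P_f$. By (4), $\tau^jR$ embeds in $M_{j_++30+j}$ for $j\ge0$, and therefore $x(i,j_++30+j)\ge y(\tau^{-j}P_i)$. This proves the claim.

*Step 3: the section.* The set $\Omega$ is closed under successors and does not depend on the chosen hub. Put $t(i)=\min\{j:(i,j)\in\Omega\}$. By (5) and Step 2,
$$j_+-1\le t(l)\le j_++32 .$$
If the component has arrows $(i,j)\to(i',j)\to(i,j+1)$, then $t(i')\le t(i)\le t(i')+1$. Hence every $t(i)$ is finite, and the objects $G_i=(i,t(i)-90)$ form a section.

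Let $i$ be within distance nine of the chosen hub, so that $d_\Gamma(i,l)\le18$. Then $t(i)\in[j_+-19,\,j_++50]$. By (2) and (5), $x(i,\cdot)$ vanishes on $[j_+-121,\,j_+-20]$. For $0\le a\le9$ we conclude that
$$\dim\operatorname{Ext}^1(G_i,\tau^aX)=x(i,\,t(i)-89+a)=0 .$$
The same section $G$ works for every hub. ∎

### B.3 Lengthening strands

By Lemma 3.3, every member is equivalent to one whose strands are standard paths. A long directed path is shortened by mutating at an interior vertex and then deleting that vertex. So $K$ is mutation-acyclic by Theorem 3.1(a).

If there is no open side, all members are equivalent to $K$ and we are done. Otherwise let $\Gamma$ be an acyclic form of $K$, and let $T\in\mathcal C_\Gamma$ be a cluster-tilting object with quiver $K$. Each open side is a directed path with $399$ interior vertices.

*Step 1: each open side gives a run of shifts.* Let $v,v'$ be consecutive interior vertices of an open side, named so that their arrow corresponds to a map $T_v\to T_{v'}$. By (C1), $T_v^*$ is the cone of a left approximation $g:T_v\to T_{v'}$. Likewise $\tau T_{v'}^*$ is the cone of a right approximation $g':T_v\to T_{v'}$.

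The approximation properties give $g'=hg$ and $g=g'h'$ for endomorphisms $h,h'$. Then $g=h^kgh'^k\neq0$ for every $k$. So $h$ is not nilpotent, and hence it is invertible. Thus $T_v^*\cong\tau T_{v'}^*$.

Let $X_s=T_v^*$, where $v$ is the middle vertex of the open side $s$. The objects $T_v^*$ along this side are then $\tau^dX_s$ for $|d|\le199$. If $v,v'$ are distinct and not adjacent, then $T_v^*$ and $T_{v'}^*$ are compatible, because both occur in $\mu_v\mu_{v'}T$. Hence $X=\bigoplus_sX_s$ satisfies $\operatorname{Ext}^1(X,\tau^dX)=0$ for $2\le d\le199$.

Lemma B.2 now gives a section $G$. Let $\Gamma_0$ be its quiver.

*Step 2: these objects are ears.* Fix $s$. No nonzero object is compatible with its own shift. So none of the objects $\tau^aX_s$ with $0\le a\le9$ equals a $G_i$ with $i$ within distance nine of a hub.

Reduce at the sum of the $G_i$ over all hubs. By (C3), these ten objects are consecutive shifts in $\mathcal C_\Theta$, for one component $\Theta$ of $\Gamma_0$ with its hubs deleted. Some vertex of $\Theta$ has distance at least ten from all hubs. Otherwise $X_s$ would be compatible with the cluster-tilting object $\bigoplus_{i\in\Theta}G_i$ of $\mathcal C_\Theta$ without being a summand of it. So $\Theta$ has type $A_m$ or $D_m$ with $m\ge10$.

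We use the models in (C5), and call an arc an *ear* if it cuts off an unpunctured triangle from the boundary. A radius crosses its third shift. Any other arc that is not an ear crosses its second shift. Since $X_s$ is compatible with $\tau^2X_s$ and $\tau^3X_s$, it is an ear. Its ten shifts are distinct ears.

The component $\Theta$ contains at most three vertices that are leaves or forks of $\Gamma_0$. An ear crosses only the arcs ending at the boundary point that it cuts off. So a given arc crosses at most two ears and equals at most one. We can therefore choose $Y_s=\tau^aX_s$, with $0\le a\le9$, that is compatible with and different from $G_i$ for each leaf or fork $i$ in $\Theta$.

Let $B_s$ be the path obtained from $\Theta$ by deleting the two leaves of its fork, if it has one. This path has at least eight vertices, and its interior vertices have degree two in $\Gamma_0$. Each of its ends is a leaf, a fork, or a neighbor of a hub. Thus $Y_s$ is compatible with and different from every $G_i$ with $i$ outside the interior of $B_s$.

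*Step 3: two cluster-tilting objects containing the ears.* By Step 1, $Y_s=T^*_{v_s}$ for an interior vertex $v_s$ of the side $s$. Let $T'$ be obtained from $T$ by mutating once at each $v_s$. Then $T'$ contains all the $Y_s$. In its quiver, $Y_s$ is a one-vertex spike on the side $s$.

Now take all the $Y_s$, together with all the $G_i$ for which $i$ is interior to none of the paths $B_s$. Their sum is rigid. Extend it to a cluster-tilting object $G'$. By (C4), $G'$ is reached from $G$ by mutations at interior vertices of these paths. By Lemma 3.3, its quiver is $\Gamma_0$ with each $B_s$ replaced by a strand of the same length.

The object $Y_s$ is an interior vertex of the strand replacing $B_s$. It is a connecting vertex of that strand, because it is an ear. (In type $D$, the interior arcs of the strand lie in the unpunctured polygon cut off by the arc of the fork.) Interior spine vertices are not connecting, so $Y_s$ lies in a spike. The side carrying this spike has positive length, so $B_s$ has an arrow on that side. Choose one, and call it $a_s$.

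*Step 4: attaching paths.* By (C4), some sequence of mutations avoiding every $Y_s$ takes $T'$ to $G'$. Given integers $r_s\ge0$, attach a path of $r_s$ new vertices at $Y_s$ in both quivers. The mutations in the sequence never involve the new arrows, so the two enlarged quivers are mutation equivalent.

Attaching a path at a connecting vertex of a spike gives another strand, with that side longer by $r_s$. By Lemma 3.3, the first enlarged quiver is equivalent to every member $Q$ with $r_s(Q)=r_s$ for all $s$. The second is equivalent to $\Gamma_0$ with each $a_s$ subdivided $r_s$ times. ∎

## Appendix C. Proof of Theorem 4.2

Fix $c$-vectors $\alpha_v$ for $Q$ as in (R2).

**Lemma C.1.** If $F$ is a wild subquiver of a mutation-acyclic quiver $Q$, then the positive imaginary roots of negative norm in $\Lambda_F$ span $\Lambda_F\otimes\mathbb Q$.

*Proof.* Some sequence of mutations inside $F$ produces at least three arrows between two of its vertices. So $\Lambda_F$ contains real roots $\beta,\beta'$ with $(\beta,\beta')\le-3$. The root string from $\beta'$ to $s_\beta\beta'$ contains $\beta+\beta'$, which has negative norm. Let $\delta$ be the positive one of $\pm(\beta+\beta')$.

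Consider the orbit of $\delta$ under the reflections in the $\alpha_v$ with $v\in F$. It consists of positive imaginary roots of negative norm in $\Lambda_F$. Its span contains $\alpha_v$ whenever it contains a vector not orthogonal to $\alpha_v$. This happens for some $v\in F$ because $(\delta,\delta)\ne0$. It then happens for all $v\in F$ because $F$ is connected. ∎

For a positive imaginary root $x$, let $\operatorname{Inv}(x)$ be the set of positive real roots $\gamma$ with $(\gamma,x)>0$.

**Lemma C.2.** Let $x,y$ be positive imaginary roots of negative norm. If $\{x\}\cup\operatorname{Inv}(x)$ is orthogonal to $\{y\}\cup\operatorname{Inv}(y)$, then the supports of $x$ and $y$ are separated in $\Gamma$.

*Proof.* We induct on the sum of the heights.

Suppose first that $(e_i,x)\le0$ and $(e_i,y)\le0$ for all $i$. Since $(x,y)=0$, we have $(e_i,x)=0$ for all $i\in\operatorname{supp}y$. So no vertex of $\operatorname{supp}y\setminus\operatorname{supp}x$ is adjacent to $\operatorname{supp}x$. The same holds with $x$ and $y$ exchanged. The supports are connected, so they are equal or separated. Equality would give $(x,x)=0$.

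Otherwise, by symmetry, some $e_i$ lies in $\operatorname{Inv}(x)$. The reflection $s_i$ fixes $y$ and every element of $\operatorname{Inv}(y)$. Also $\operatorname{Inv}(s_ix)=s_i(\operatorname{Inv}(x)\setminus\{e_i\})$. By induction, $s_ix$ and $y$ have separated supports.

The support of $x$ is $\operatorname{supp}(s_ix)\cup\{i\}$. Since $(e_i,s_ix)\neq0$, the vertex $i$ lies in or is adjacent to $\operatorname{supp}(s_ix)$. Hence $i\notin\operatorname{supp}y$. Since $(e_i,y)=0$, it is not adjacent to $\operatorname{supp}y$ either. ∎

*Proof of Theorem 4.2.* For each $v$, choose a wild subquiver $F_v\ni v$ with at most $N$ vertices. By Lemma C.1, choose a finite set $\mathcal D_v\subset\Lambda_{F_v}$ of positive imaginary roots of negative norm whose span contains $\alpha_v$. If $d_Q(u,v)>2N$, then $\mathcal D_u$ is orthogonal to $\mathcal D_v$.

Put $z=\sum_v\sum_{\delta\in\mathcal D_v}\delta$. By (R1), we can apply one element of $W$ to all the $\alpha_v$ and $\mathcal D_v$ so that $(z,e_i)\le0$ for all $i$. The $\alpha_v$ remain a basis of real roots with the same inner products, which is all we use below.

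*Step 1: mixed roots are local.* For a real root $\gamma$, put
$$\operatorname{Loc}(\gamma)=\{v:(\gamma,\delta)\ne0\text{ for some }\delta\in\mathcal D_v\}.$$
Call $\gamma$ *mixed* if $(\gamma,\cdot)$ takes both signs on $\bigcup_v\mathcal D_v$. Suppose that $(\gamma,\delta)>0>(\gamma,\delta')$ with $\delta\in\mathcal D_u$ and $\delta'\in\mathcal D_v$. Then $(\delta,\delta')<0$ by (1), so $d_Q(u,v)\le2N$. It follows that
$$\operatorname{diam}\operatorname{Loc}(\gamma)\le4N\qquad\text{for every mixed root }\gamma. \tag{6}$$
If $\delta\in\mathcal D_u$ and $\gamma\in\operatorname{Inv}(\delta)$, then $(\gamma,\delta)>0\ge(\gamma,z)$. So $\gamma$ is mixed, and $\operatorname{Loc}(\gamma)$ lies within distance $4N$ of $u$.

*Step 2: distant vertices have separated supports.* Let $d_Q(u,v)>12N$, and take $\delta\in\mathcal D_u$ and $\delta'\in\mathcal D_v$. Then $(\delta,\delta')=0$. By Step 1, $\operatorname{Inv}(\delta)$ is orthogonal to $\delta'$, and $\operatorname{Inv}(\delta')$ is orthogonal to $\delta$.

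Let $\gamma\in\operatorname{Inv}(\delta)$ and $\gamma'\in\operatorname{Inv}(\delta')$. The sets $\operatorname{Loc}(\gamma)$ and $\operatorname{Loc}(\gamma')$ are more than $4N$ apart. If $(\gamma,\gamma')\ne0$, then $s_\gamma\gamma'=\gamma'-(\gamma,\gamma')\gamma$ is mixed and has $\operatorname{Loc}(s_\gamma\gamma')=\operatorname{Loc}(\gamma)\cup\operatorname{Loc}(\gamma')$. This contradicts (6), so $(\gamma,\gamma')=0$.

By Lemma C.2, $\delta$ and $\delta'$ have separated supports. Since each $\alpha_w$ lies in the span of $\mathcal D_w$, we get
$$d_Q(u,v)>12N\ \Longrightarrow\ \operatorname{supp}\alpha_u\text{ and }\operatorname{supp}\alpha_v\text{ are separated.} \tag{7}$$

*Step 3: the bijection.* The matrix with columns $\alpha_v$ is invertible. By (7), its rows indexed by $\operatorname{supp}\alpha_v$ vanish outside the columns within distance $12N$ of $v$. These rows are linearly independent, so $|\operatorname{supp}\alpha_v|\le D$.

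A nonzero term of the determinant gives a bijection $\pi$ with $\pi(v)\in\operatorname{supp}\alpha_v$ for all $v$. If $\pi(u)$ and $\pi(v)$ are adjacent, then $d_Q(u,v)\le12N$ by (7). If $u$ and $v$ are adjacent, then $(\alpha_u,\alpha_v)\neq0$, so the two supports are not separated. Both are connected and have at most $D$ vertices, so $d_\Gamma(\pi u,\pi v)\le2D$. Summing along shortest paths gives the two inequalities. ∎

## Appendix D. Proof of Theorem 5.1

Here *bounded* means bounded by a function of $\Delta$ alone. A *spot* is a wild subquiver of $Q$ with at most ten vertices. Let $Z$ be the union of the spots, which is nonempty by Theorem 3.1(a,d). An *exit* is a vertex outside $Z$ with a neighbor in $Z$.

*Step 1: pieces of type $A$.* Let $Y$ be a component of $Q\setminus Z$. By Theorem 3.1, $Y$ is mutation-acyclic and mutation-finite. We choose a set $S_Y$ of at most nine vertices such that every component of $Y\setminus S_Y$ has type $A$.

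If $|Y|\le9$, take $S_Y=Y$. Otherwise $Y$ has type $A$, $D$, $\tilde A$ or $\tilde D$. It is then the quiver of an ideal triangulation of an annulus, or of a disc with at most two punctures (Fomin et al., 2008). Cutting along at most two arcs gives an unpunctured polygon, and we let $S_Y$ consist of these arcs.

A *piece* is a component $U$ of $Y$ after $S_Y$ and all exits are deleted. Each piece has type $A$. Each of its outside neighbors lies in $Y$, and is an exit or an element of $S_Y$.

*Step 2: a piece has boundedly many outside neighbors.* Suppose that three exits $y_1,y_2,y_3\notin S_Y$ are adjacent to $U$ and have pairwise distances greater than $21$ in $Q$. Choose a spot $F_j$ adjacent to $y_j$. The three sets $F_j\cup\{y_j\}$ are pairwise separated, and each $F_j$ is separated from $U$.

By Lemma C.1, there is a positive imaginary root $\delta_j\in\Lambda_{F_j}$ with $(\delta_j,\alpha_{y_j})\ne0$. The $\delta_j$ are pairwise orthogonal.

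The subquiver $U'=U\cup\{y_1,y_2,y_3\}$ is connected and avoids $S_Y$, so it has type $A$. Mutating it to a path shows that $\Lambda_{U'}$ is a root lattice of type $A$. Its vectors of norm two have the form $\varepsilon_a-\varepsilon_b$, and all are real roots of $\Gamma$.

The basis vectors $\alpha_v$ with $v\in U'$ are thus the edges of a tree on the indices. Two of these edges share an index exactly when their vertices are adjacent in $Q$. The edges from $U$ form a subtree, and $\alpha_{y_j}$ joins that subtree to a new leaf, which we index by $j$.

The root $\delta_j$ is orthogonal to every vector in this basis except $\alpha_{y_j}$. So on $\Lambda_{U'}$, the functional $(\delta_j,\cdot)$ equals $c_j$ times the coefficient of $\varepsilon_j$, for some $c_j\neq0$. Two of these constants have the same sign, say $c_1$ and $c_2$. Taking $\gamma=\varepsilon_1-\varepsilon_2$ in (1) gives
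$$0=(\delta_1,\delta_2)\le-c_1c_2<0,$$
a contradiction.

Hence the outside neighbors of $U$ lie in the union of $S_Y$ and two balls of radius $21$. In particular, only boundedly many vertices of $U$ have an outside neighbor. Mark these vertices. There is at least one, since $Q$ is connected.

*Step 3: cutting a piece into strands.* View $U$ as a triangulated polygon. The marked diagonals cut it into boundedly many regions.

- In a region bordered by $k\ge3$ marked diagonals, the subtree of the dual tree joining them has $k-2$ branch triangles. Mark the sides of these triangles.
- In a region that is bordered by one marked diagonal and is not a triangle, mark an ear of the polygon lying inside it.

There are still boundedly many marks. Every region is now a triangle or is bordered by exactly two marked diagonals. By the model in Lemma 3.3, a region of the second kind is a strand in $Q$ with marked ends. So the unmarked vertices of $U$ are the interiors of boundedly many strands, any two of which share at most one end.

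For each such strand with nonempty interior and length $(p,q)$, substitute the standard path of length $(\min(p,L),\min(q,L))$. Doing this in every piece gives a connected quiver $K$ with marked paths, and $Q$ is a member of this subtype. The substitutions increase neither the maximum degree nor the maximum number of neighbors. They leave the subquiver $Z$ unchanged, so $K$ is mutation-infinite.

Theorem 4.1 now shows that $K$ is wild. Together with Theorem 3.1(b), it proves statement (1).

*Step 4: the core is wild near every vertex.* Each piece has bounded size in $K$. Consider a shortest path in $K$ from a vertex outside $Z$ to $Z$. Before its first exit, it meets at most nine vertices of one set $S_Y$. Its other vertices before that exit form at most ten runs, each inside one shortened piece. So the path has bounded length.

Every vertex of $K$ therefore lies in a wild subquiver of bounded size, consisting of a spot and a path leading to it. Theorem 4.2, applied to $K$ and $\Gamma_0$, proves statement (2).

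*Step 5: the size of the core.* Every vertex of $K$ is within bounded distance of a spot, and balls of bounded radius have bounded size. A greedy choice gives at least $|K|/C$ pairwise separated spots, for a suitable $C=C(\Delta)$. They are also separated in $Q$. By Lemma C.1, they give mutually orthogonal vectors of negative norm. So the form $(\,,)$ of $\Gamma$ is negative definite on a subspace of dimension at least $|K|/C$.

On the other hand, deleting the $b$ vertices of degree at least three from $\Gamma$ leaves a multigraph of maximum degree at most two. The form is positive semidefinite on the span of the remaining simple roots, which has codimension $b$. Hence $|K|/C\le b$, which completes the proof of statement (3). ∎
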